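\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\title{Two-Stage Phase Retrieval via Perpendicular Bisectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-stage phase retrieval algorithm of Ni, Yue, Cheung, and So recovers a signal in $\mathbb{C}^n$ with $s$ non-zero entries from $n+2s-2$ intensity measurements, provided that the first two of these entries do not lie on a common line through the origin. The original proof handles each stage by a separate computation in real coordinates. We give a proof of a few lines in which both stages follow from one fact: the points equidistant from two distinct points of the plane form a line. As a side result, we count the signals that fit the measurements when the hypothesis fails.
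\end{abstract}

\section{Introduction}

\subsection{Phase Retrieval Problem}
In phase retrieval, one chooses an ensemble of vectors $\phi_1,\dots,\phi_M\in\mathbb{C}^n$ and tries to reconstruct a signal $x\in\mathbb{C}^n$ from the intensities
\[
|\langle \phi_m,x\rangle|^2,\qquad m=1,\dots,M.
\]
Write $x\sim y$ if $y=e^{i\theta}x$ for some real $\theta$. Equivalent signals have equal intensities, so the goal is to find the equivalence class of $x$.

Ni, Yue, Cheung, and So~\cite{NYCS} regarded the entries of $x$ as sensors in the plane and designed a linear-time algorithm for locating them. Their main theorem~\cite[Theorem~3]{NYCS} asserts that the algorithm is exact under a non-collinearity assumption. This paper gives a simpler proof of that theorem.

\subsection{Related Work}
The proof in~\cite{NYCS} consists of two lemmas. The first concerns the two leading non-zero entries. It lifts four measurements to a linear map on $2\times2$ Hermitian matrices, applies an injectivity criterion of Bandeira et al.~\cite{BCMN}, and then solves for the real and imaginary parts of the two entries. The last step suffices by itself, so the lifting can be omitted. The second lemma expands the measurements of each remaining entry into a real $2\times2$ linear system and checks that its determinant is non-zero. We know of no other published proof of the theorem.

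Recovering relative phases by expanding squared moduli is standard; see, for example, Alexeev et al.~\cite{ABFM}. Ensembles of size $3n-2$ that determine almost every signal go back at least to Flammia et al.~\cite{FSC}. The one closest to~\cite{NYCS} is that of Pedarsani et al.~\cite{PLR}, who measure $|x_k|$, $|x_1+x_k|$, and $|x_1+ix_k|$.

Our tool is trilateration, the classical fact that a point of the plane is determined by its distances to three non-collinear points. Gao et al.~\cite{GSWX} used it for affine phase retrieval. Its proof by perpendicular bisectors appears in Ji et al.~\cite[Lemma~2.2]{JLZ} and in Grohs et al.~\cite[Lemma~3.3]{GLR}. The latter work is the closest to ours in method. It applies trilateration to the ratio $x_2/x_1$ to decide when four vectors do phase retrieval in $\mathbb{C}^2$~\cite[Proposition~3.4]{GLR}, and our treatment of the first stage is a special case of that idea.

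\subsection{Our Approach and Main Contributions}
Distances among the entries of $x$ and the origin cannot distinguish $x$ from $\bar x$. For this reason, the first stage of the algorithm takes two measurements that~\cite{NYCS} treats algebraically, outside the sensor network model. We read these as distances too, namely from the second non-zero entry to two rotated copies of the first. The two stages then perform the same operation, and one bisector argument covers both.

The resulting proof is simpler than the original even after the lifting is removed from the latter. It expands no measurement, introduces no real coordinates, and needs no linear system or determinant. It also relies on no cited result. The measurements, the hypothesis, and the conclusion are those of~\cite{NYCS}. We claim no novelty for trilateration itself; our contribution is the reduction of the whole theorem to it. The same argument shows exactly for which signals the algorithm fails.

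\subsection{Organization}
Section~\ref{sec:snl} proves the trilateration lemma. Section~\ref{sec:main} states the algorithm and proves the theorem, followed by remarks on which the proof does not depend. Section~\ref{sec:cln} concludes.

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb{C}^n$ and $\Re(\cdot)$ for the real part, and we set $\langle\phi,x\rangle=\sum_j\bar\phi_jx_j$. Lines and collinearity refer to $\mathbb{C}$ viewed as the real plane.

\section{Sensor Localization in the Plane}\label{sec:snl}
Points of known position from which distances are measured are called \emph{anchors}. Three non-collinear anchors suffice to locate a sensor.

\begin{lem}[Trilateration]\label{lem:tri}
Let $t,u\in\mathbb{C}$. If $|t-a|=|u-a|$ for three non-collinear points $a\in\mathbb{C}$, then $t=u$.
\end{lem}

\begin{proof}
If $t\ne u$, then all three points lie on the perpendicular bisector of $t$ and $u$, which is the line $\{a\in\mathbb{C}: 2\Re(\bar a(t-u))=|t|^2-|u|^2\}$.
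\end{proof}

\section{A Geometric Proof of Unique Recovery}\label{sec:main}

\subsection{The Two-Stage Algorithm}
Algorithm~\ref{alg} below is~\cite[Algorithm~3]{NYCS}, with the equations of each step written out and the output denoted by $y$. If $j_1<\dots<j_s$ are the indices of the non-zero entries of $x$, it uses the ensemble
\[
\{e_j\}_{j=1}^n\cup\{e_{j_1}+e_{j_2},\ e_{j_1}-ie_{j_2}\}\cup\{e_{j_k}-e_{j_1},\ e_{j_k}-e_{j_2}\}_{k=3}^s .
\]
This amounts to $n+2s-2$ measurements, or $3n-2$ when no entry vanishes.

\begin{ass}\label{ass}
We have $s\ge2$, and the points $0,x_{j_1},x_{j_2}$ do not lie on a line.
\end{ass}

\begin{algorithm}[H]
\caption{\bf Two-Stage Algorithm of Ni, Yue, Cheung, and So}\label{alg}
\smallskip
{\bf Stage 1: The First Two Non-Zero Entries}
\begin{enumerate}
\item Measure $w_j=|x_j|^2$ for $j=1,\dots,n$.
\item Let $j_1<\dots<j_s$ be the indices with $w_j\ne0$. Set $y_j=0$ at all other indices.
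\item Measure $z_1=|x_{j_1}+x_{j_2}|^2$ and $z_2=|x_{j_1}+ix_{j_2}|^2$. Choose any $y_{j_1}$ with $|y_{j_1}|^2=w_{j_1}$, and let $y_{j_2}$ be a solution $t$ of
\begin{equation}\label{eq:stage1}
|t|^2=w_{j_2},\qquad |y_{j_1}+t|^2=z_1,\qquad |y_{j_1}+it|^2=z_2 .
\end{equation}
\end{enumerate}
{\bf Stage 2: The Remaining Entries}
\begin{enumerate}
\setcounter{enumi}{3}
\item For $k=3,\dots,s$, measure $w_{j_k,1}=|x_{j_k}-x_{j_1}|^2$ and $w_{j_k,2}=|x_{j_k}-x_{j_2}|^2$, and let $y_{j_k}$ be a solution $t$ of
\begin{equation}\label{eq:stage2}
|t|^2=w_{j_k},\qquad |t-y_{j_1}|^2=w_{j_k,1},\qquad |t-y_{j_2}|^2=w_{j_k,2}.
\end{equation}
\end{enumerate}
\end{algorithm}

\subsection{Unique Recovery}

\begin{thm}[Unique Recovery {\cite[Theorem~3]{NYCS}}]\label{thm:main}
Under Assumption~\ref{ass}, each system in Algorithm~\ref{alg} has exactly one solution, and the output satisfies $y\sim x$.
\end{thm}

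\begin{proof}
Relabel the entries so that $j_k=k$. Multiplying $x$ by a unimodular constant changes no measurement, so we may assume that $x_1=y_1$.

Since $|x_1+it|=|t-ix_1|$ for all $t$, system~\eqref{eq:stage1} says precisely that
\[
|t-a|=|x_2-a|\qquad\text{for } a=0,\ -x_1,\ ix_1 .
\]
As $x_1\neq 0$, these three points are the vertices of a right triangle. By Lemma~\ref{lem:tri}, the unique solution is $y_2=x_2$. For $k=3,\dots,s$, system~\eqref{eq:stage2} now says precisely that
\[
|t-a|=|x_k-a|\qquad\text{for } a=0,\ x_1,\ x_2 .
\]
By Assumption~\ref{ass} and Lemma~\ref{lem:tri}, the unique solution is $y_k=x_k$. All other entries of $x$ and $y$ are zero, so $y=x$.
\end{proof}

Any vector in $\mathbb{C}^n$ with the same measurements as $x$ is a possible output of the algorithm. Hence the theorem gives uniqueness up to $\sim$ among all signals, with no assumption on the competing signal.

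\subsection{Remarks}

\paragraph{Running time.}
A single formula solves the systems of both stages. Each system prescribes $r_0=|t|^2$, $r_1=|t-p|^2$, and $r_2=|t-q|^2$, where $(p,q)=(-y_{j_1},iy_{j_1})$ in Stage~1 and $(p,q)=(y_{j_1},y_{j_2})$ in Stage~2. Eliminating $\bar t$ from $\bar pt+p\bar t=r_0+|p|^2-r_1$ and $\bar qt+q\bar t=r_0+|q|^2-r_2$ gives
\[
t=\frac{q\,(r_0+|p|^2-r_1)-p\,(r_0+|q|^2-r_2)}{\bar pq-p\bar q}.
\]
The denominator is non-zero because $0,p,q$ are not collinear. Thus, the reconstruction takes one square root and $\Theta(n)$ further operations, as in~\cite{NYCS}.

\paragraph{The collinear case.}
The bisector also describes what happens without Assumption~\ref{ass}.

\begin{prop}[Ambiguity in the Collinear Case]\label{prop:col}
Suppose that $s\ge2$ and that $0,x_{j_1},x_{j_2}$ lie on a line $L$. Let $r$ be the number of indices $j$ with $x_j\notin L$. Then exactly $2^r$ equivalence classes of signals yield the same measurements as $x$ in Algorithm~\ref{alg}.
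\end{prop}

\begin{proof}
Again let $j_k=k$. Each such class has exactly one representative $y$ with $y_1=x_1$. This representative has the same support as $x$. It also has $y_2=x_2$, because our argument for Stage~1 used only $x_1\neq0$. The remaining constraints are the systems~\eqref{eq:stage2}, one for each of $y_3,\dots,y_s$.

If $t\ne x_k$ solves~\eqref{eq:stage2}, then the perpendicular bisector of $t$ and $x_k$ contains $0$ and $x_1$. It therefore equals $L$, and $t$ is the mirror image of $x_k$ in $L$. Conversely, this mirror image is a solution, since all three anchors lie on $L$. So there are two choices for $y_k$ if $x_k\notin L$ and one otherwise, and the choices for different $k$ are independent.
\end{proof}

Consequently, for $s\ge2$, the measurements determine $x$ up to $\sim$ if and only if Assumption~\ref{ass} holds or all entries of $x$ lie on one line through the origin.

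\paragraph{Other anchors.}
If the Stage~2 measurements are replaced by $|x_{j_1}+x_{j_k}|^2$ and $|x_{j_1}+ix_{j_k}|^2$, then each of $x_{j_2},\dots,x_{j_s}$ is located from the anchors $0,-x_{j_1},ix_{j_1}$. The Stage~1 argument then recovers every non-zero signal from $n+2s-2$ measurements, without Assumption~\ref{ass}. This is the ensemble of Pedarsani et al.~\cite{PLR}, applied on the support of $x$.

\section{Conclusion}\label{sec:cln}
Once the phase of the first non-zero entry is fixed, the algorithm of Ni, Yue, Cheung, and So locates every other non-zero entry from its distances to three known points. These points form a right triangle in the first stage and are non-collinear by hypothesis in the second. In neither stage can they lie on a perpendicular bisector, and this proves exact recovery.

\end{document}
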